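# Worst-Case Limits of Adaptive Iterative Thresholding for Distributed MIMO Radars With Doppler Collisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a distributed multiple-input multiple-output (MIMO) radar, two grid cells with the same Doppler shift on one transmitter–receiver link make the block coherence equal to one. We study the block iterative method with adaptive thresholding for sparse recovery (BIMATSR) in this regime. We assume that any two cells have correlation above $\nu$ on at most $b$ links, and that there are at most $K$ targets, with dynamic range $R$ and bounded fluctuation across the links. The noise is small, and $(2K-1)\nu$ stays below one by a fixed margin. For $b\ge2$ and $K\ge8$, the number of links that BIMATSR needs for exact support recovery, in the worst case over this class, has order $bK^2(1+\min\{K,\nu R\sqrt K\})$. The lower bound holds for every threshold sequence and every stable step size. Over all recovery methods the order is $b(K+K^2\min\{1,\nu R\})$, and a clipped BIMATSR attains it. The lower bounds use specially designed measurement matrices.

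## I. INTRODUCTION

A distributed MIMO radar observes its targets through widely separated transmitter–receiver pairs, which we call links. After the position–velocity space is divided into cells, each cell has one attenuation coefficient per link. Few cells are occupied, so these coefficients form a block sparse vector, and compressive sensing can reduce the number of samples sent to the fusion center [1], [2].

Abtahi, Azghani, and Marvasti [1] introduced BIMATSR for this problem. It takes gradient steps, admits a cell when its block passes a decreasing threshold, and never removes an admitted cell. In their simulations it is more accurate than block orthogonal matching pursuit (BOMP) and the group least absolute shrinkage and selection operator (LASSO).

Their convergence theorem does not cover those simulations. It requires the block coherence parameter $B_1$ of the sensing matrix $\Theta$ to be below one, while the reported averages are 1 and 1.01. The authors note this gap. The theorem also requires $\|I-\lambda\Theta^H\Theta\|_2<1$ for the step size $\lambda$, which is impossible when $\Theta$ has more columns than rows.

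A large $B_1$ is natural here. A single link distinguishes cells only by their Doppler shifts, so one coincidence on one link gives $B_1=1$. The same two cells may be well separated on the other links. We therefore count the links on which two cells collide, and we ask how many links are needed to overcome these collisions.

Table I gives the answer for at most $K$ targets with dynamic range $R$, when any two cells have correlation above $\nu$ on at most $b$ links. It assumes $K\ge8$, $b\ge2$, bounded fluctuation across the links, small noise, and $(2K-1)\nu\le1-\gamma$ for a fixed $\gamma>0$.

**TABLE I. Order of the Number of Links Needed to Guarantee the Exact Support**

| Method | Number of links |
|---|---|
| BOMP in $K$ steps ($\nu>0$, $R\ge4$) | at least $bK^3$ |
| Group LASSO, best parameter ($R\ge4$, $KR\ge400$) | at least $bK^2R$ |
| BIMATSR, best thresholds | exactly $bK^2(1+\min\{K,\nu R\sqrt K\})$ |
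| Best possible method | exactly $b(K+K^2\min\{1,\nu R\})$ |

The third row shows how far the guarantee of [1] can be extended on this class without changing the algorithm. The last row shows what can be gained by changing it.

The remaining sections are arranged as follows. Section II gives the signal model, and Section III reviews recovery methods and their guarantees. Section IV presents two threshold rules and proves that they succeed. Section V gives the lower bounds, and Section VI is the conclusion.

## II. RECEIVED SIGNAL MODEL

Consider $M_t$ transmitters, $N_r$ receivers, $d=M_tN_r$ links, and $L$ cells. After its rows and columns are reordered, the system $y=\Theta s+e$ of [1] separates into

$$y_c=A_cs_c+e_c,\qquad c=1,\dots,d. \tag{1}$$

The columns $a_{c,h}$ of $A_c$ are normalized to unit length, and the block of cell $h$ is $s[h]=(s_{c,h})_{c=1}^d$. In this notation,

$$B_1=\max_c\max_{h\ne h'}|a_{c,h}^Ha_{c,h'}|.$$

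We write $|\cdot|$ for the modulus, or for the Euclidean norm within one link. For a family $z=(z_c)$ indexed by the links, $\|z\|=(d^{-1}\sum_c|z_c|^2)^{1/2}$ is its root-mean-square norm.

**DEFINITION 1** Two distinct cells $h,h'$ *collide* on link $c$ if $|a_{c,h}^Ha_{c,h'}|>\nu$. The matrix $\Theta$ is *$(\nu,b)$-incoherent* if every pair of cells collides on at most $b$ links.

The case $b=0$ is the usual condition $B_1\le\nu$. For $b\ge1$, colliding columns may even be equal.

To see the physical meaning, take two cells at the same position. Their Doppler difference on a link is proportional to the inner product of their velocity difference with the bistatic vector of that link. It vanishes only on links where these two vectors are perpendicular.

**DEFINITION 2** A *$(K,R,P)$-scene* is a vector $s$ whose block support $S$ has at most $K$ cells and satisfies

$$1\le\|s[k]\|\le R,\qquad |s_{c,k}|\le P\|s[k]\|\qquad\text{for all }k\in S\text{ and all }c. \tag{2}$$

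We call the cells of $S$ targets. Some limit on the fluctuation $P$ is needed, since a target that is visible on only one link can be confused with any cell that has the same column there. All our lower bounds hold for $P=1$.

Throughout the paper, $\nu\ge0$, $0<\gamma\le1$, and

$$(2K-1)\nu\le1-\gamma. \tag{3}$$

We put $\kappa=(K-1)\nu$, so that $\kappa\le1/2$ and $K\nu\le1-\kappa-\gamma$. We also define

$$Q=1+\min\{K,\nu R\sqrt K\},\qquad W=K+K^2\min\{1,\nu R\}. \tag{4}$$

Every system (1) can be realized in the model of [1] with one transmitter and $d$ receivers. Suppose that on each link the $L$ Doppler shifts are distinct modulo the sampling rate, and that each pulse has at least $L$ samples. The unsampled basis $\Psi_c$ then contains an invertible Vandermonde matrix with rescaled columns. Hence the measurement matrix $\Phi_c=A_c\Psi_c^\dagger$ gives $\Phi_c\Psi_c=A_c$. Our examples are worst cases in this sense. We do not claim that random sampling or Gaussian matrices produce them.

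## III. BLOCK SPARSE RECOVERY METHODS

For a residual $r$, let $q[h]=(a_{c,h}^Hr_c)_{c=1}^d$ be the correlation block of cell $h$. BOMP [3] repeatedly selects the cell with the largest $\|q[h]\|$ and refits the selected cells by least squares. Group LASSO [4] minimizes

$$\tfrac12\|y-\Theta z\|^2+\mu\sum_h\|z[h]\|,\qquad\mu>0. \tag{5}$$

Without collisions, $(2K-1)\nu<1$ is the classical coherence condition for greedy and convex recovery [3], [5]. Maleki [6] and Jiao, Jin, and Lu [7] obtained conditions of the same order for iterative thresholding with varying thresholds. Our Lemma 1 follows the type of induction used in [7], in which an error bound shrinks together with the threshold. These coherence conditions exclude $B_1=1$.

The closest multichannel work is that of Heckel and Bölcskei [8], who study (1) and allow some poor links. Their improved guarantees are probabilistic, for independent and identically distributed coefficients. They involve averages over the links of quantities such as $|A_{c,S}^\dagger a_{c,h}|^2$, where $A_{c,S}$ holds the target columns. One near collision can make this average arbitrarily large.

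Schnass [9] studies incoherent subdictionaries drawn at random from a single coherent dictionary. In our setting the support and the phases are arbitrary, and the target columns may be linearly dependent on some links.

We use two further classical ideas. Stopping a gradient iteration early regularizes an ill-conditioned problem [10], and clipping limits the influence of outliers [11].

## IV. THE PROPOSED THRESHOLD RULES

Algorithm 1 is BIMATSR in our normalization. The threshold of [1] is $\mathrm{Th}_{n+1}=\lambda\sqrt d\,\tau_n$.

> **Algorithm 1: BIMATSR [1]**
>
> Start from $S_0=\emptyset$ and $\hat s^0=0$. For $n=0,1,\dots$:
>
> 1. Compute the correlation blocks $q^n[h]$ of $r^n=y-\Theta\hat s^n$.
> 2. Set $S_{n+1}=S_n\cup\{h:\|q^n[h]\|\ge\tau_n\}$.
> 3. Set $\hat s^{n+1}[h]=\hat s^n[h]+\lambda q^n[h]$ for $h\in S_{n+1}$, and keep the other blocks at zero.

For $0<\lambda\le1$, put $\alpha=\gamma\lambda/4$. Both proposed rules have the form

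$$\tau_n=(1-\kappa-\gamma/2)V_n,\qquad V_n=\max\{U_n,1\}. \tag{6}$$

The first rule leaves Algorithm 1 unchanged and takes

$$U_n=R\max\Big\{(1-\alpha)^n,\ \frac1{\sqrt{Q(1+\alpha n)}}\Big\}. \tag{7}$$

The slow tail of (7) balances two effects of a collision between strong targets. If the threshold falls too quickly, the remaining echo of these targets causes a false alarm. If it falls too slowly, the iteration uses their nearly dependent columns to fit the weak targets, which also causes a false alarm.

The second rule uses the entrywise map $\operatorname{clip}_t(z)=z\min\{1,t/|z|\}$, with $\operatorname{clip}_t(0)=0$. *Clipped BIMATSR* takes $\lambda=1$ and $U_n=R(1-\alpha)^n$. In step 2 it tests $\operatorname{clip}_{PV_n}(q^n[h])$ in place of $q^n[h]$. In step 3 it stores $\operatorname{clip}_{2PR}(\hat s^n[h]+q^n[h])$.

Both rules use the bounds in (2) and (3), but neither needs the actual number of targets.

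### A. Recovery Proof of the Proposed Rules

Let $\tilde q^n[h]$ denote the block tested in step 2, whether clipped or not. We say that a run is *regular up to $n$* if $S_n\subseteq S$ and

$$\|s[k]\|\le U_j\qquad\text{whenever }j\le n\text{ and }k\in S\setminus S_j. \tag{8}$$

Lemma 1 reduces recovery to one estimate. Lemma 2 controls the iteration on a link whose columns may be dependent.

**LEMMA 1** Consider either rule and a $(K,R,P)$-scene. Suppose that, for each $n$, regularity up to $n$ implies

$$\|\tilde q^n[h]-s[h]\|\le\nu\,\#(S\setminus\{h\})\,U_n+\gamma V_n/4\qquad\text{for all }h\notin S_n. \tag{9}$$

Then $S_n\subseteq S$ for all $n$, and $S_{n+1}=S$ whenever $U_n\le1$.

**PROOF** See Appendix A.

**LEMMA 2** Let $\lambda>0$ and $\lambda\|A\|_2^2\le C<2$. Let $\Lambda_j$ be coordinate projections with nested increasing ranges, and let $v^{j+1}=(I-\lambda\Lambda_{j+1}A^HA)v^j$ for $j\ge m$. Then $|Av^j|$ is nonincreasing. Moreover, for $n\ge m$,

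$$|v^n|^2+(1+\lambda(n-m))|Av^n|^2\le C'\Big(|v^m|^2+|Av^m|^2+\lambda\sum_{j=m}^{n-1}|A(I-\Lambda_{j+1})v^m|^2\Big),$$

where $C'$ depends only on $C$.

**PROOF** See Appendix B.

**THEOREM 1** Let $\Theta$ be $(\nu,b)$-incoherent, with $\nu$ satisfying (3). Let $s$ be a $(K,R,P)$-scene, and let $\|e\|\le\gamma/24$. Suppose that $0<\lambda\le1$ and $\lambda\|\Theta\|_2^2\le C<2$. There is a constant $C_1$, depending only on $\gamma$ and $C$, such that if

$$d\ge C_1P^2bK^2Q,$$

then BIMATSR with (6) and (7) never admits an empty cell, and $S_{n+1}=S$ whenever $U_n\le1$.

**PROOF** See Appendix C.

The support is therefore found in $O((\log R+R^2/Q)/(\gamma\lambda))$ iterations. From then on, the method is a stable gradient iteration on $S$ and converges to a least-squares fit on the true support.

**THEOREM 2** Let $\Theta$, $s$, and $e$ be as in Theorem 1. There is a constant $C_2$, depending only on $\gamma$, such that if

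$$d\ge C_2P^2bW,$$

then clipped BIMATSR never admits an empty cell, and it admits all targets within $O(1+\gamma^{-1}\log R)$ iterations.

**PROOF** See Appendix D.

## V. LOWER BOUNDS AND COMPARISON RESULTS

In this section $K\ge8$, $b\ge2$, $R\ge1$, and (3) holds. We first show that no threshold generator can improve the order in Theorem 1, even if it knows the scene.

**THEOREM 3** Let $2\le d\le bK^2Q/4000$, and let $\eta,Z>0$. There are a $(\nu,b)$-incoherent matrix, a $(K,R,1)$-scene, and a noise vector with $\|e\|=\eta$ that have the following property. For every $0<\lambda<2/\|\Theta\|_2^2$ and every sequence $(\tau_n)$, BIMATSR either never admits some target, or converges to an estimate whose block at an empty cell has norm at least $Z$.

**PROOF** See Appendix E.

The noise can be arbitrarily weak while the false target is arbitrarily strong. Discarding the small blocks of the limit therefore does not repair this failure.

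The next result shows that no method improves the order in Theorem 2.

**THEOREM 4** If $1\le d\le bW/18$, there are a $(\nu,b)$-incoherent matrix and two $(K,R,1)$-scenes with different supports and identical noiseless measurements.

**PROOF** See Appendix F.

Finally, we consider two of the benchmarks used in [1].

**PROPOSITION 1** Let $R\ge4$. Each failure below occurs, without noise, for some $(\nu,b)$-incoherent matrix and some $(K,R,1)$-scene with $K$ targets.

1. If $\nu>0$ and $2\le d\le bK^3/4000$, BOMP selects an empty cell within its first $K$ steps.
2. If $bK\le d\le bK^2R/400$, no minimizer of (5), for any $\mu>0$, has support $S$.

**PROOF** See Appendix G.

As an illustration, let $\nu=1/(3K)$ and let $K$ be large. For $R=\sqrt K$, order $bK^2$ links suffice for BIMATSR, whereas group LASSO needs at least order $bK^{5/2}$ and BOMP at least order $bK^3$. This is a worst-case counterpart of the advantage observed in [1]. For $R=K^{3/2}$, BIMATSR itself needs order $bK^3$ links, and clipping reduces this to the optimal order $bK^2$.

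## VI. CONCLUSION

We determined, up to constant factors, how many links BIMATSR needs when each pair of cells collides on a limited number of links and the targets have bounded fluctuation. A threshold with an inverse-square-root tail is optimal in this sense, and two clipping operations make the method optimal among all methods. The results concern on-grid targets and worst-case measurement matrices, and the constants have not been optimized.

## APPENDIX A
## PROOF OF LEMMA 1

Both rules have $U_0=R$ and $U_{n+1}\ge(1-\alpha)U_n$. In particular, the run is regular up to $0$. Assume that it is regular up to $n$.

For an empty cell, (9) gives

$$\|\tilde q^n[h]\|\le(K\nu+\gamma/4)V_n\le(1-\kappa-3\gamma/4)V_n<\tau_n.$$

Hence $S_{n+1}\subseteq S$. For a target $k\notin S_{n+1}$, it gives

$$1\le\|s[k]\|<\tau_n+(\kappa+\gamma/4)V_n=(1-\gamma/4)V_n.$$

Such a target can exist only if $V_n=U_n>1$, and then $\|s[k]\|\le(1-\alpha)U_n\le U_{n+1}$. This proves regularity up to $n+1$, and both conclusions follow. ∎

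## APPENDIX B
## PROOF OF LEMMA 2

Put $u_j=Av^j$. Then $u_{j+1}=(I-\lambda A\Lambda_{j+1}A^H)u_j$, and this matrix has norm at most one. Thus $|u_j|$ is nonincreasing.

Coordinates outside the range of $\Lambda_{j+1}$ have not changed since time $m$. Therefore $A\Lambda_{j+1}v^j=u_j-\zeta_j$, where $\zeta_j=A(I-\Lambda_{j+1})v^m$. With $\theta=2-C$,

$$\begin{aligned}
|v^{j+1}|^2&=|v^j|^2-2\lambda\operatorname{Re}\,(u_j-\zeta_j)^Hu_j+\lambda^2|\Lambda_{j+1}A^Hu_j|^2\\
&\le|v^j|^2-\lambda\theta|u_j|^2+2\lambda|\zeta_j||u_j|\\
&\le|v^j|^2-\tfrac{\lambda\theta}2|u_j|^2+\tfrac{2\lambda}\theta|\zeta_j|^2.
\end{aligned}$$

Summing over $m\le j<n$ and using $|u_n|\le|u_j|\le|u_m|$ proves the claim. ∎

## APPENDIX C
## PROOF OF THEOREM 1

Assume regularity up to $n$. We verify (9). All time indices below are at most $n$, and the constants in $\lesssim$ and $O(\cdot)$ depend only on $\gamma$ and $C$. Put $x_k=\|s[k]\|$.

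*1) Notation on one link.* Fix a link and omit its index. Let $A$ consist of the target columns, let $G=A^HA$, and let $\Lambda_j$ project onto the coordinates in $S_j$.

Let $D_k$ be the number of targets that collide with target $k$. Put $N=\sum_kD_k$ and $B=\{k:D_k\ge1\}$, so that $\#B\le N$. Let $\Pi$ project onto the coordinates in $S\setminus B$. Bounding the absolute row sums of $G$ gives

$$|Az|^2\le\sum_k(3/2+D_k)|z_k|^2. \tag{10}$$

Over all links, we have $\sum_cN_c\le bK^2$.

*2) A collision-free reference error.* Define

$$g^0=\Pi s,\qquad g^{j+1}=g^j-\lambda\Lambda_{j+1}\Pi Gg^j. \tag{11}$$

This vector vanishes on $B$, and $g^j_k=s_k$ for every target $k\notin B\cup S_j$. We claim that

$$\|g^j[k]\|\le U_j,\qquad|g^j_{c,k}|\le PU_j. \tag{12}$$

For $k\notin S_j$, this follows from (2) and (8). For $k\in S_{j+1}$, on every link,

$$|g^{j+1}_k|\le(1-\lambda)|g_k^j|+\lambda\nu\sum_{l\ne k}|g_l^j|.$$

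Since $1-\lambda+\lambda\kappa\le1-\alpha$, induction on $j$ proves (12).

*3) Waiting times.* The sequence $(1-\alpha)^j\sqrt{1+\alpha j}$ decreases from one to zero. Hence there is an $n_1\ge0$ such that the first term in (7) is the maximum for $j<n_1$, and the second is the maximum for $j\ge n_1$. Also, $U_j\le R/\sqrt{1+\alpha j}$ for all $j$.

If $k\notin S_{j+1}$, then $x_k\le U_j$. For any $t>0$, at most $t/\alpha$ integers $j\ge0$ satisfy $1+\alpha j\le t$. It follows that

$$\lambda x_k^2\,\#\{j<n:k\notin S_{j+1}\}\le\frac{4R^2}\gamma,\qquad
\lambda x_k^2\,\#\{n_1\le j<n:k\notin S_{j+1}\}\le\frac{4R^2}{\gamma Q}. \tag{13}$$

*4) Splitting the error.* Let $T_{n,j}=(I-\lambda\Lambda_nG)\cdots(I-\lambda\Lambda_{j+1}G)$, with $T_{n,n}=I$. The residual satisfies $r^{j+1}=(I-\lambda A\Lambda_{j+1}A^H)r^j$, so

$$r^n=AT_{n,0}s+e^n,\qquad|e^n|\le|e|.$$

Put $z^j=\lambda\Lambda_{j+1}(I-\Pi)Gg^j$. This vector is supported on $B\cap S_{j+1}$. Its entries have modulus at most $\lambda PU_j$, because $g^j$ is supported on targets that collide with no other target.

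By (11), $g^{j+1}=(I-\lambda\Lambda_{j+1}G)g^j+z^j$. Therefore $T_{n,0}s=g^n+\varphi^n+\psi^n$, where

$$\varphi^n=T_{n,0}(I-\Pi)s-\sum_{j<\min\{n,n_1\}}T_{n,j+1}z^j,\qquad
\psi^n=-\sum_{n_1\le j<n}T_{n,j+1}z^j.$$

Both vectors vanish if $N=0$.

*5) The early error $\varphi^n$.* Lemma 2, (10), and the first bound in (13) give

$$|AT_{n,0}(I-\Pi)s|\lesssim PR\sqrt{\frac N{1+\alpha n}}.$$

When Lemma 2 starts from $z^j$ at time $j+1$, the sum on its right side is zero. Hence, for $j<\min\{n,n_1\}$,

$$|AT_{n,j+1}z^j|\lesssim\lambda PR(1-\alpha)^j\sqrt{\frac N{1+\alpha(n-j-1)}}.$$

We have $1+\alpha n\le(1+\alpha(j+1))(1+\alpha(n-j-1))$ and $\sum_{j\ge0}\lambda(1-\alpha)^j(1+\alpha(j+1))=8/\gamma$. Summation gives

$$|A\varphi^n|\lesssim PR\sqrt{\frac N{1+\alpha n}}\le P\sqrt{NQ}\,U_n. \tag{14}$$

*6) The late error $\psi^n$.* This error is zero for $n\le n_1$, so let $n>n_1$. For $j\ge n_1$ we have $g^j+\psi^j=T_{j,n_1}g^{n_1}$. The starting vector $g^{n_1}$ vanishes on $B$. Lemma 2, (10), (12), and the second bound in (13) yield

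$$|g^j+\psi^j|^2+(1+\lambda(j-n_1))|A(g^j+\psi^j)|^2\lesssim KP^2R^2/Q. \tag{15}$$

If $n>2n_1$, then (15) gives $|A(g^n+\psi^n)|\lesssim P\sqrt K\,U_n$. If $n\le2n_1$, the same bound follows from the monotonicity in Lemma 2 and from $U_{n_1}\le\sqrt2\,U_n$. Together with (10) and (12), this gives, for every value of $n$,

$$|Ag^n|+|A\psi^n|\lesssim P\sqrt K\,U_n,\qquad\max_{j\le n}|\psi^j|\lesssim PR\sqrt{K/Q}. \tag{16}$$

Put $M=\nu\max_{j\le n}\sum_{k\in B}|\psi^j_k|$. By the Cauchy–Schwarz inequality, $M\lesssim\nu PR\sqrt{NK/Q}$.

The vector $\psi^j$ is supported on $S_j$. For $k\in S_{j+1}\setminus B$, we have $z_k^j=0$, and so

$$|\psi_k^{j+1}|\le(1-\lambda+\lambda\kappa)\max_{l\notin B}|\psi_l^j|+\lambda M.$$

Since $\kappa\le1/2$, induction gives $|\psi_k^j|\le2M$ for all $k\notin B$.

Now suppose that $h\notin S_n$ collides with no target on this link. Then $|a_h^HA\psi^n|\le M+2K\nu M\le3M$. Combining this with (16), and recalling that $\psi^n=0$ when $N=0$, we obtain

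$$|a_h^HA\psi^n|^2\lesssim P^2NV_n^2\min\{\nu^2R^2K/Q,\ K\}\le P^2NQV_n^2. \tag{17}$$

The last inequality holds because $Q\ge K$ or $Q\ge\nu R\sqrt K$.

*7) Averaging over the links.* Let $h\notin S_n$. On a link where $h$ collides with no target,

$$|a_h^HAg^n-s_h|\le\nu\sum_{k\ne h}|g^n_k|,$$

and (14) and (17) bound the other signal terms. On the remaining links, of which there are at most $bK$, we use $|q^n_h-s_h|\le|r^n|+PU_n$ together with (14) and (16).

Let $\chi_c$ be the indicator of these remaining links. On every link,

$$|q^n_{c,h}-s_{c,h}|\le\nu\sum_{k\in S\setminus\{h\}}|g^n_{c,k}|+|e_c|+O\big(PV_n\sqrt{QN_c+K\chi_c}\big).$$

Taking root-mean-square norms and using (12) gives

$$\|q^n[h]-s[h]\|\le\nu\,\#(S\setminus\{h\})\,U_n+\|e\|+O\big(PV_n\sqrt{bK^2Q/d}\big).$$

For large enough $C_1$, this implies (9). Lemma 1 completes the proof. ∎

## APPENDIX D
## PROOF OF THEOREM 2

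Assume regularity up to $n$. We reuse steps 1 and 2 of Appendix C with $\lambda=1$. Those steps do not use the bound on $\|\Theta\|_2$.

On one link, put $\psi^j=s-\hat s^j-g^j$ and $M=3\nu PRN+|e|$. For $k\in B$, clipping gives $|\psi_k^j|\le3PR$. For a target $k\notin B\cup S_j$, we have $\psi_k^j=0$. For $k\in S_{j+1}\setminus B$ with $j<n$,

$$\hat s_k^j+q_k^j=(s_k-g_k^{j+1})+\sum_{l\ne k}G_{kl}\psi_l^j+a_k^He.$$

The map $\operatorname{clip}_{2PR}$ is nonexpansive, and by (12) it fixes $s_k-g_k^{j+1}$. Hence $|\psi_k^{j+1}|\le\kappa\max_{l\notin B}|\psi_l^j|+M$. Induction gives $|\psi_k^n|\le2M$ for $k\notin B$.

Let $h\notin S_n$. If $h$ collides with no target on this link, it follows that

$$|q^n_h-s_h|\le\nu\sum_{k\ne h}|g_k^n|+3M.$$

Since $|s_h|\le PV_n$, on every link we also have $|\tilde q^n_h-s_h|\le\min\{|q^n_h-s_h|,\,2PV_n\}$. Furthermore, $N$ is an integer and $V_n\ge1$, so

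$$\min\{9\nu PRN,\ 2PV_n\}^2\le18P^2V_n^2N\min\{1,\nu R\}.$$

We use the bound $2PV_n$ on the at most $bK$ links where $h$ collides with a target. Averaging gives

$$\|\tilde q^n[h]-s[h]\|\le\nu\,\#(S\setminus\{h\})\,U_n+3\|e\|+PV_n\sqrt{18bW/d}.$$

This implies (9) for $C_2=1152/\gamma^2$, and Lemma 1 applies. ∎

## APPENDIX E
## PROOF OF THEOREM 3

There are $K$ targets and one empty cell, labeled $0$. Each target is either *weak*, with coefficients of modulus $1$, or *strong*, with coefficients of modulus $R$. On each link, the auxiliary vectors and all columns not defined by a formula form an orthonormal family. A link is *plain* if all its columns are orthonormal.

*1) A noise-amplifying link.* Fix a weak target $u$. On one link, let

$$a_0=a_u\cos\theta+p\sin\theta,\qquad e=\eta\sqrt d\,p,$$

where $p$ is an auxiliary vector and $0<\sin\theta\le\eta/Z$. The other links have no noise.

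The admitted set is eventually constant, and $\lambda\|\Theta\|_2^2<2$. Hence the iteration converges to a least-squares fit on that set. If the set contains $0$ and $u$, the coefficient of cell $0$ on this link tends to $\eta\sqrt d/\sin\theta$, so its limiting block has norm at least $Z$.

It therefore suffices to show that no weak target can be admitted strictly before cell $0$. Until cell $0$ is admitted, the target correlations on this link equal those on a plain link.

*2) The case $d\le bK^2/12$.* Give all targets coefficient $1$. Put $b'=\min\{b,d\}-1\ge\min\{b,d\}/2$, so that $d\le b'K^2/6$. On $b'$ links let $a_k=(a_0+p_k)/\sqrt2$ for every target $k$, and make the remaining links plain. Each pair collides at most $b'+1\le b$ times.

On each of the $b'$ links, $a_0^Hy=K/\sqrt2$ and $a_k^Hy=(K+1)/2$. Since $K\ge8$,

$$d\|q^0[0]\|^2-d\|q^0[k]\|^2\ge b'\Big(\frac{K^2}2-\frac{(K+1)^2}4\Big)-(d-b')\ge\frac{b'K^2}6-d+b'>0.$$

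Thus cell $0$ is admitted as soon as any cell is.

*3) The construction for $d>bK^2/12$.* In this case $Q_0=Q-1>1$, so $Q_0\ge Q/2$ and $\nu>0$. Put $m=\lfloor K/4\rfloor\ge K/8$. Take $2m$ strong targets and $w=K-2m\ge K/2$ weak targets. Every weak coefficient is $\mathrm i=\sqrt{-1}$, and every strong coefficient is $R$ unless stated otherwise. Set

$$\sigma^2=\frac{Q_0}{8R^2}\le\frac{\nu^2K}8,\qquad\omega=\min\Big\{\frac1{\sqrt2},\frac\nu\sigma\Big\}.$$

The inequality follows from $Q_0\le Q_0^2\le\nu^2R^2K$. These bounds and $Q_0\le K$ also give $K\omega^2\ge Q_0/2$. We use two kinds of links.

A *matching link* splits the strong targets into $m$ pairs. The two targets of pair $l$ have coefficients $\pm R$, and the columns are

$$a_l^\pm=\sqrt{1-\sigma^2}\,p_l\pm\sigma v_l,\qquad a_0=m^{-1/2}\sum_{l=1}^mv_l. \tag{18}$$

Since $\sigma/\sqrt m\le\nu$, only the matched pairs can collide.

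A *pair link* singles out two strong targets, both with coefficient $R$. Let $\bar a$ be the normalized sum of the weak columns. The two columns are

$$a^\pm=\sqrt{1-\sigma^2}\,p\pm\sigma v,\qquad v=\frac{\bar a}{\sqrt2}+\omega a_0+\sqrt{\tfrac12-\omega^2}\,p'. \tag{19}$$

Since $\sigma/\sqrt{2w}\le\nu$ and $\sigma\omega\le\nu$, only this pair can collide.

Partition the edges of the complete graph on the strong targets into $2m-1$ perfect matchings. Use $\lfloor b/2\rfloor$ matching links for each matching, and $\lfloor b/2\rfloor$ pair links for each of the $m(2m-1)$ pairs. Including the link of step 1, we have used

$$\lfloor b/2\rfloor(2m-1)(m+1)+1\le\tfrac54bm^2<bK^2/12<d$$

links. Make the rest plain. Every pair of cells collides at most $b$ times.

*4) The run of the algorithm.* Initially, a strong target has correlation of modulus $2R\sigma^2$ on a matching link. On a pair link that singles it out, the modulus is $|2R(1-\sigma^2)\pm\mathrm i\sigma\sqrt{w/2}|$, which does not depend on the sign. On every other link the modulus is $R$.

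All strong targets therefore have the same initial correlation norm. As long as neither a weak target nor cell $0$ has been admitted, the admitted set is either empty or the set of all strong targets.

Suppose that $t\ge0$ updates have been made on the strong targets, and put $\rho=(1-2\lambda\sigma^2)^t$. Since $\lambda<2$ and $\sigma^2\le1/8$, we have $0\le\rho\le1$. The residual components along $v_l$ in (18) and along $v$ in (19) have been multiplied by $\rho$. All other changes in the residual are orthogonal to $a_0$ and to the weak columns. The correlations thus have the following moduli.

| Link | Cell $0$ | A weak target |
|---|---|---|
| Matching link | $2R\sigma\sqrt m\,\rho$ | $1$ |
| Pair link | $\omega\sqrt{w/2}\,(1-\rho)$ | $(1+\rho)/2$ |

On the other links a weak correlation has modulus one. Hence every weak target has correlation norm at most one. For cell $0$,

$$d\|q[0]\|^2\ge\lfloor b/2\rfloor\,m(2m-1)\,Q_0\Big(\frac{\rho^2}2+\frac{(1-\rho)^2}8\Big)
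\ge\frac b3\cdot\frac{K^2}{64}\cdot\frac Q2\cdot\frac1{10}=\frac{bK^2Q}{3840}>d.$$

This holds for every $t$. Any threshold that admits a weak target therefore admits cell $0$ as well. ∎

## APPENDIX F
## PROOF OF THEOREM 4

First suppose that $\nu R\le1/K$. Then $W\le2K$, and so $d\le b(K-1)$. Take cells $0,\dots,K-1$. On link $c$, let $a_0=a_{k(c)}$ and let $a_1,\dots,a_{K-1}$ be orthonormal, using each value $k(c)\ge1$ at most $b$ times.

The first scene leaves cell $0$ empty and has all other coefficients equal to $1$. The second changes the coefficients of cells $0$ and $k(c)$ to $\exp(\mathrm i\pi/3)$ and $\exp(-\mathrm i\pi/3)$. These sum to $1$, so the measurements agree.

Now suppose that $\nu R>1/K$. Put $m_0=\lfloor(K-1)/2\rfloor\ge3K/8$ and $m=\lceil1/(4\nu R)\rceil$. Then $m\le m_0$ and $1/m\ge\min\{1,\nu R\}$. Take cell $0$ and $2m_0$ further cells. Partition the complete graph on the latter into perfect matchings, and cut these into groups of $m$ edges. The number of edge-disjoint matchings of size $m$ obtained is

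$$(2m_0-1)\lfloor m_0/m\rfloor\ge\frac{K^2}{9m}\ge\frac W{18}.$$

Assign one such matching to each link, using each at most $b$ times. Define its columns by (18) with $\sigma=\nu\sqrt m<1$, and give the unmatched cells further orthonormal columns. The matrix is $(\nu,b)$-incoherent, and on each link

$$a_0=\delta\sum_{l=1}^m(a_l^+-a_l^-),\qquad\delta=\frac1{2\nu m}\le2R.$$

Put $\beta=\delta/2+\mathrm i\sqrt{R^2-\delta^2/4}$, so that $|\beta|=|\beta-\delta|=R$. The first scene leaves cell $0$ empty and puts $\pm\beta$ on each matched pair. The second puts $1$ on cell $0$ and $\pm(\beta-\delta)$ on each matched pair. Both put $R$ on the unmatched cells. The measurements again agree. ∎

## APPENDIX G
## PROOF OF PROPOSITION 1

*1) BOMP.* If $d\le bK^2/12$, the noiseless version of step 2 of Appendix E makes the first selection false.

Otherwise, use the strong and weak targets of step 3 of that appendix, with strong coefficients equal to $4$. Take $\lfloor b/2\rfloor$ links (19) for each strong pair, with $\sigma=\nu$ and $\omega=1/\sqrt2$, and make the remaining links plain.

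Suppose that only strong targets have been selected. An unselected strong column is orthogonal to all other columns except on at most $bK/4\le3d/8$ links. Its correlation norm is therefore at least $4\sqrt{5/8}>3$.

On a pair link, a weak correlation has modulus $1$ if neither member of the pair is selected, and $1/2$ if both are. If exactly one is selected, the modulus is at most $1+\nu(8+\nu\sqrt{w/2})<2$. On a plain link it is $1$.

Hence BOMP selects either cell $0$ or all the strong targets before any weak target. In the latter case, the weak correlation norms are then at most one, while

$$d\|q[0]\|^2=\lfloor b/2\rfloor\,m(2m-1)\,\frac w4\ge\frac{bK^3}{1536}>d.$$

Thus cell $0$ is selected by step $2m+1\le K$.

*2) Group LASSO.* Take $K-1$ strong targets with coefficient $R$, and one weak target with coefficient $1$ whose column is always orthogonal to the others. For each strong target $k$, use $\lfloor b/2\rfloor$ links on which its coefficient is changed to $-R$ and

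$$a_k=\xi\bar a+\sigma a_0,\qquad\sigma^2=1/R,\qquad\xi^2=1-\sigma^2.$$

Here $\bar a$ is the normalized sum of the other $K-2$ strong columns. The remaining links, at least $d/2$ in number, are plain. Every pair collides at most $b$ times.

Suppose that a minimizer $z$ of (5) has support $S$. The weak block is nonzero only if $\mu<1$. The problem restricted to $S$ is strictly convex and symmetric in the strong targets, so their blocks have a common norm $\zeta>0$. Put $\delta=\mu/\zeta$. On each link, with $G$ the Gram matrix of the strong columns, the optimality conditions give

$$z=(G+\delta I)^{-1}Gs,\qquad s-z=\delta(G+\delta I)^{-1}s$$

on the strong coordinates. The first identity implies $\zeta\le R$. The plain links imply $\zeta\ge R/(\sqrt2(1+\delta))$. Since $\delta\zeta<1$ and $R\ge4$, we obtain $\delta\le2.2/R$, and hence $(1+\delta)^2-\xi^2\le7/R$.

On a link that singles out $k$, consider the plane spanned by coordinate $k$ and the normalized all-ones vector on the other strong coordinates. In this plane $G=\begin{pmatrix}1&\xi\\\xi&1\end{pmatrix}$ and $s=R(-1,\sqrt{K-2})^T$. Using $\delta R\ge\mu$, we find

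$$|a_0^Hr|=\sigma|s_k-z_k|=\sigma\delta R\,\frac{1+\delta+\xi\sqrt{K-2}}{(1+\delta)^2-\xi^2}\ge\frac{\mu\xi\sqrt{(K-2)R}}7.$$

Since $\xi^2\ge3/4$ and $K\ge8$,

$$d\|q[0]\|^2\ge\frac{\mu^2b(K-1)(K-2)R}{198}>\frac{\mu^2bK^2R}{400}\ge\mu^2d.$$

This contradicts the optimality condition $\|q[0]\|\le\mu$ at the empty cell. ∎
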